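# SGD with Arbitrary Stepsizes: The Limits of Acceleration under Affine Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems with affine variance noise $\sigma_0^2+\sigma_1^2\|\nabla f\|^2$, SGD with AdaGrad stepsizes converges at rate $\widetilde O(1/T+\sigma_0/\sqrt T)$. We determine how much any other choice of stepsizes can gain. For $\sigma_0=0$ and large $\sigma_1$, the best possible rate is $(\sigma_1^2/T)^{1+\Theta(1/\sigma_1)}$. Thus long steps beat the $1/T$ rate at every level of multiplicative noise, and the gain in the exponent is inversely proportional to that level. The upper bound is attained by a predetermined schedule. The lower bound holds surely, on a single instance, for all real stepsizes and all weighted averages of the iterates. Both bounds extend to $\sigma_0>0$, where they show that the $1/T$ term cannot be improved polynomially while keeping the noise term $\sigma_0/\sqrt T$.

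## 1 Introduction

Given an initial point $w_1$, Stochastic Gradient Descent (SGD) iterates
$$w_{t+1}=w_t-\eta_tg_t,$$
where $g_t$ is an unbiased estimate of $\nabla f(w_t)$. Its only design choice is the stepsizes, which may be fixed in advance or computed from the observed gradients.

Attia and Koren (2023) studied AdaGrad stepsizes under the affine noise condition
$$\|g(w)-\nabla f(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(w)\|^2 .\tag{1}$$
For smooth convex objectives, they showed that the average iterate has error $\widetilde O(1/T+\sigma_0/\sqrt T)$ with high probability, with constants polynomial in the problem parameters. A distinctive feature of their result is that the fast $1/T$ rate emerges as $\sigma_0\to0$ however large $\sigma_1$ is. They regard this as the optimal behavior for a non-accelerated method.

It has since been discovered that, with exact gradients, occasional very long steps improve the rate of gradient descent to about $T^{-1.27}$ (Altschuler and Parrilo, 2025). It is far from clear that such a gain survives (1). When $\sigma_1\gg1$, each stochastic gradient is mostly noise, so a long step moves mainly in a random direction. On the other hand, a lower bound is hard to prove for rules like AdaGrad, which choose $\eta_t$ after seeing $g_t$. We address both sides of this question. Table 1 summarizes the results.

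**Table 1.** Rates for SGD without momentum on smooth convex problems, with unit smoothness and initial distance. The quantity $A$ is defined in (2), and equals $T/\sigma_1^2$ when $\sigma_0=0$.

| | Stepsizes | Noise | Rate |
|---|---|---|---|
| Schmidt and Le Roux (2013) | constant | $\sigma_0=0$ | $O(1/T)$ |
| Attia and Koren (2023) | AdaGrad | affine | $\widetilde O(1/T+\sigma_0/\sqrt T)$ |
| Altschuler and Parrilo (2025) | predetermined | none | $O(T^{-1.27})$ |
| **This paper** (Thm. 2) | predetermined | affine | $O\big(\frac{\sigma_1^2}{T}A^{-1/(400\sigma_1)}+\frac{\sigma_0}{\sqrt T}\big)$ |
| **This paper** (Thm. 1) | arbitrary | affine | $\Omega\big(\frac{\sigma_1^2}{T}A^{-16/\sigma_1}+\frac{\sigma_0}{\sqrt T}\big)$ |

### 1.1 Our contributions

Let $f$ be convex and $\beta$-smooth, with a minimizer within distance $D$ of $w_1$. The achievable acceleration is governed by
$$A=\max\Big\{1,\ \min\Big\{\frac{T}{\sigma_1^2},\ \frac{\sigma_1^4\beta^2D^2}{\sigma_0^2T}\Big\}\Big\},\tag{2}$$
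where $1/0=\infty$. For $\sigma_1\ge100$ and $T\ge\max\{\sigma_1^2,\sigma_0^2/(\beta D)^2\}$, we show that the optimal worst-case error of SGD is, up to absolute constant factors,
$$\frac{\sigma_1^2\beta D^2}{T}\,A^{-\Theta(1/\sigma_1)}+\frac{\sigma_0D}{\sqrt T}.$$

- **Lower bound (Theorem 1).** We construct one objective and one oracle on which all stepsize sequences incur this error, with exponent $16/\sigma_1$. The stepsizes may be negative, and may depend on the objective and on past, present and future noise. The output may be any convex combination of the iterates.

- **Upper bound (Theorems 2 and 3).** For every $\sigma_1\ge1$, a predetermined schedule attains this error in expectation, with exponent $1/(400\sigma_1)$. When $\sigma_0=0$, a safeguarded version attains it with high probability, up to logarithmic factors. To our knowledge, no $o(1/T)$ guarantee was known for SGD without momentum under a constant level of multiplicative noise.

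These bounds have three consequences.

First, the $1/T$ rate at $\sigma_0=0$ can always be improved polynomially, but no exponent larger than one works for all $\sigma_1$.

Second, the two-term bound of Attia and Koren is optimal among bounds of its form. Fix $\beta=D=1$, $\sigma_1\ge100$ and $c\in(0,\frac12]$, and take $\sigma_0=T^{-1/2-c}$. Then $A\le\sigma_1^4T^{2c}$, so Theorem 1 gives error $\Omega(T^{-1-c/3})$. Hence no stepsize rule achieves $\widetilde O(T^{-1-c}+\sigma_0/\sqrt T)$ uniformly over $\sigma_0\le1$, even with all parameters known.

Third, minibatching can reduce the number of *samples* by a polynomial factor. Let $\sigma_0=0$. Batches of size $\lceil\sigma_1^2\rceil$ reduce the variance parameter to $1$, so Theorem 2 gives the rate $(\sigma_1^2/T)^{1+1/400}$ in the total number of samples $T$. For $\sigma_1>6400$, no choice of stepsizes matches this with batch size one.

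The constants $16$ and $1/400$ do not match, and we have not optimized them. Also, unlike AdaGrad, our schedules use bounds on the problem parameters.

### 1.2 Analysis overview

**A ladder of slopes.** The oracle must choose its noise before the stepsize is chosen, so it needs to penalize long steps of all lengths at once. Our objective contains a ladder of Huber functions whose slopes double. The noise goes into the rung whose slope is just above the current gradient norm. A long step of size $\eta$ then creates a displacement that takes total stepsize $\Omega(\sigma_1\eta)$ to remove. Meanwhile, the gradient is larger and the noise goes into higher rungs.

It follows that each rung increases the usable total stepsize by a factor of at most $1+O(1/\sigma_1)$. Beyond $O(\log A)$ rungs, the noise overwhelms progress on the main component of the objective. This gives the factor $A^{O(1/\sigma_1)}$.

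**Blocks that act like proximal steps.** For the upper bound, we build blocks of stepsizes that satisfy, in expectation, the basic inequality of a proximal step. Concatenating two blocks leaves slack proportional to the decrease of $f$ in the second one. If this decrease controls the final gradient norm, the slack pays for one more step whose size is an $\Omega(1/\sigma_1)$ fraction of the total. Repeating this at every scale improves the exponent.

**Controlling the final gradient.** The difficulty is that gradient norms need not decrease under noise, and we cannot afford to lose a constant factor at every scale. We show that a concatenation of short blocks tracks the gradient flow, along which the rate of decrease is monotone. Before each long step, we shorten the blocks faster than the remaining time shrinks. The losses at the different scales then have a bounded product.

### 1.3 Additional related work

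**Affine and multiplicative noise.** Faw et al. (2022) analyzed AdaGrad stepsizes under affine variance in the non-convex case. There the $1/T$ term is already optimal without noise (Carmon et al., 2020). In the convex case, Ou and Wang (2026) showed that AdaGrad's average iterate must lose a logarithmic factor. With momentum, a $1/T^2$ rate is attainable under unbiased multiplicative noise (Vaswani et al., 2019; Gupta et al., 2024). Vasin and Gasnikov (2026) give lower bounds in the different model of deterministic relative errors.

**Acceleration by long steps.** The idea of recursively placing a long step between shorter schedules comes from the noiseless constructions of Altschuler and Parrilo (2025), Grimmer et al. (2024) and Zhang and Jiang (2024). Ye and Liu (2026) prove nearly matching lower bounds for predetermined schedules.

The closest stochastic results concern uniformly bounded variance (Bai and Zhou, 2026; Grimmer and Shen, 2026; arXiv:2612.38556). The last of these gives matching bounds for predetermined nonnegative schedules and quantifies how additive noise erodes the benefit of long steps. We treat noise that grows with the gradient, and our lower bound covers adaptive stepsizes.

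**Techniques.** Huber functions are standard hard instances for gradient descent (Drori and Teboulle, 2014). Activating one new coordinate per query is the usual zero-chain device (see Carmon et al., 2020). Our comparison with the gradient flow adapts the analysis of the implicit Euler method through variational inequalities (Nochetto et al., 2000; Ambrosio et al., 2005). Using a past iterate as a comparator (Shamir and Zhang, 2013) and tapering over geometrically shrinking phases (Jain et al., 2019) come from the study of the last iterate of SGD.

## 2 Preliminaries

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth in the Euclidean norm. Unless stated otherwise, it has a minimizer $w^\star$ with $\|w_1-w^\star\|\le D$, and $f^\star=f(w^\star)$.

**Noise model.** Each oracle call uses fresh randomness and satisfies $\mathbb E\,g(w)=\nabla f(w)$. The oracle in our lower bound satisfies (1) surely. Our upper bounds need only the weaker condition
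$$\mathbb E\|g(w)-\nabla f(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(w)\|^2.\tag{3}$$
All results therefore hold in both models. We assume $\sigma_1\ge1$, since a smaller value may be replaced by $1$ in the upper bounds.

**Normalization and notation.** In all proofs we take $\beta=D=1$. The general case follows by passing to $f(Dx)/(\beta D^2)$, which replaces $\sigma_0$ by $\sigma_0/(\beta D)$ and $\eta_t$ by $\beta\eta_t$. We write $x_+=\max\{x,0\}$ and
$$n=\frac{T}{\sigma_1^2},\qquad \nu=\frac{\sigma_0^2}{\sigma_1^2},\qquad\text{so that}\qquad A=\max\Big\{1,\min\Big\{n,\frac1{\nu n}\Big\}\Big\}.$$

## 3 A lower bound for arbitrary stepsizes

**Theorem 1.** *Let $\sigma_1\ge100$, $T\ge\sigma_1^2$ and $0\le\sigma_0\le\beta D\sqrt T$. There exist a convex $\beta$-smooth function $f$ in dimension at most $2T$, a point $w_1$ at distance $D$ from its minimizer, and an unbiased oracle satisfying (1), with the following property. For every outcome of the oracle's randomness, all $\eta_1,\dots,\eta_T\in\mathbb R$, and every $\hat w$ in the convex hull of $w_1,\dots,w_{T+1}$,*
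$$f(\hat w)-f^\star\ \ge\ 10^{-4}\max\Big\{\frac{\sigma_1^2\beta D^2}{T}A^{-16/\sigma_1},\ \frac{\sigma_0D}{\sqrt T}\Big\}.$$

Because the statement holds for every trajectory, it applies to AdaGrad, Polyak stepsizes, norm clipping, exact line search and random schedules.

### 3.1 The construction

Set
$$s=\frac{\sigma_1}2,\qquad K=\lceil\ln A\rceil+8,\qquad \Lambda=\Big(1+\frac8s\Big)^K,$$
$$a=\frac1{630}\max\Big\{\frac1{\Lambda n},\frac{\sigma_0}{\sqrt T}\Big\},\qquad b=\sqrt{a^2+\nu}.$$
Then $s\ge50$, $a\le1/630$, $T/s^2=4n$ and $K\le\ln n+9\le9n$. Let $a_k=2^kb$ for $1\le k\le K$, and let $a_{K+1}=\infty$.

**The objective.** Let $H_c(r)=r^2/2$ for $r\le c$, and $H_c(r)=cr-c^2/2$ for $r>c$. Write $w=(y,x^1,\dots,x^{K+1})$, where $y\in\mathbb R^{T+1}$ and $x^k\in\mathbb R^2$. Denote the standard basis of the $y$-space by $e_0,\dots,e_T$. Define
$$f(w)=H_a(\|y\|)+\sum_{k=1}^{K+1}H_{a_k}(\|x^k\|),\qquad w_1=(e_0,0,\dots,0).$$
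The gradient of $H_c(\|\cdot\|)$ is the projection onto the ball of radius $c$. Thus $f$ is convex and $1$-smooth, with minimum $0$ at the origin. The dimension is $T+2K+3\le2T$.

**The oracle.** Define the scale and the *level* of a point by
$$\Gamma(w)=\sqrt{\|\nabla f(w)\|^2+\nu},\qquad \ell(w)=\min\{k\ge1:\ a_k\ge2\Gamma(w)\}.$$
We use two unit vectors:

- $p(w)=e_{\min\{j+1,T\}}$, where $j$ is the index of the last nonzero coordinate of $y$ (and $j=0$ if $y=0$).
- $q(w)$ lies in the plane of $x^{\ell(w)}$ and is obtained by rotating the direction of $x^{\ell(w)}$ through a right angle. If $x^{\ell(w)}=0$, it is a fixed unit vector in that plane.

With a uniformly random sign, the oracle returns
$$g(w)=\nabla f(w)\pm s\,\Gamma(w)\big(p(w)+q(w)\big).$$
It is unbiased, and its noise has squared norm $\sigma_1^2\Gamma(w)^2/2$. Hence (1) holds.

### 3.2 Proof of Theorem 1

Fix any signs and stepsizes. Zero steps do not change the set of iterates, so we delete them and renumber. At most $T$ steps remain. Write $\Gamma_t=\Gamma(w_t)$, $\ell_t=\ell(w_t)$, and
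$$\xi_t=s|\eta_t|\Gamma_t,\qquad S_t=\sum_{i<t}|\eta_i|,\qquad B_t=\Big(1+\sum_{i<t}\xi_i^2\Big)^{1/2}.$$
The main lemma shows that the total drift of $y$ is always small compared with its initial norm and accumulated noise.

**Lemma 1.** *For every iterate $w_t$:*

1. *the last nonzero coordinate of $y_t$ has index $t-1$;*
2. *$aS_t\le B_t/6$;*
3. *$\|y_t\|\ge\frac56B_t$.*

This already bounds the error of each iterate. To handle averages, we separate the entire trajectory from the origin by a hyperplane.

*Proof of Theorem 1.* By Lemma 1,
$$y_{i+1}=(1-\theta_i)y_i\pm\xi_ie_i,\qquad \theta_i=\frac{a\eta_i}{\|y_i\|},\qquad|\theta_i|\le\frac{6a|\eta_i|}{5B_i}.$$
Let $\kappa_i=B_{i+1}/B_i-1\ge0$. For $j\le t$, summation by parts and Lemma 1(2) give
$$\sum_{i=j}^t\frac{|\eta_i|}{B_i}=\frac{S_{t+1}}{B_t}-\frac{S_j}{B_j}+\sum_{i=j+1}^tS_i\Big(\frac1{B_{i-1}}-\frac1{B_i}\Big)\le\frac1{6a}\Big(1+\sum_{i=j}^t\kappa_i\Big).$$
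Consequently,
$$\sum_{i=j}^t|\theta_i|\le\frac15\Big(1+\sum_{i=j}^t\kappa_i\Big).\tag{4}$$

We construct $v=e_0+\sum_{i\ge1}v_ie_i$ one coordinate at a time, setting unused coordinates to zero. The number $\pi_i=\langle v,y_i\rangle$ depends only on $v_1,\dots,v_{i-1}$, and
$$\pi_1=1,\qquad\pi_{i+1}=(1-\theta_i)\pi_i\pm\xi_iv_i.$$
Choose $v_i$, subject to $|\xi_iv_i|\le\kappa_i$, to bring $\pi_{i+1}$ as close to $1$ as possible. Since $\xi_i^2=B_{i+1}^2-B_i^2$ and $B_i\ge1$,
$$v_i^2\le\frac{B_{i+1}-B_i}{B_i^2(B_{i+1}+B_i)}\le\frac1{B_i}-\frac1{B_{i+1}}.$$
Therefore $\|v\|^2\le2$.

The deviations $\delta_i=|\pi_i-1|$ satisfy $\delta_1=0$ and
$$\delta_{i+1}\le\big(\delta_i+|\theta_i|(1+\delta_i)-\kappa_i\big)_+.$$
We claim that they never exceed $\frac12$. Suppose this holds up to time $t$ and $\delta_{t+1}>0$. Let $j\le t$ be the last index with $\delta_j=0$. By (4),
$$\delta_{t+1}\le\sum_{i=j}^t\Big(\frac32|\theta_i|-\kappa_i\Big)\le\frac3{10},$$
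which proves the claim.

Thus $\langle v,y_t\rangle\ge\frac12$ for all $t$. Every convex combination $\hat w$ of the iterates has $\|\hat y\|\ge1/\sqrt8$, and so
$$f(\hat w)\ge a/\sqrt8-a^2/2\ge a/3.$$
Finally, $\Lambda\le e^{16K/\sigma_1}\le e^{1.44}A^{16/\sigma_1}$ and $3\cdot630\cdot e^{1.44}<10^4$. Substituting the definition of $a$ proves the theorem. ∎

### 3.3 Proof of Lemma 1

We use the following one-step estimates, proved in Appendix B.

**Lemma 2.** *Let $\tilde w=w-\eta g(w)$ with $\eta\in\mathbb R$, and suppose that $p(w)\perp y$. Then:*

1. *$\|\tilde x^k\|\ge\|x^k\|-|\eta|a_k$ for all $k\le K$;*
2. *$\|\tilde x^{\ell(w)}\|\ge s|\eta|\Gamma(w)$;*
3. *$\Gamma(\tilde w)^2\ge(1-2/s^2)\min\{4,\,1+s^2\eta^2/2\}\,\Gamma(w)^2$.*

*Proof of Lemma 1.* We use induction on $t$. The case $t=1$ is immediate. Assume the lemma for all earlier iterates. For $i<t$ we then have $\|y_i\|>a$, $\Gamma_i\ge b>0$ and $p(w_i)=e_i$. Hence
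$$y_{i+1}=y_i-a\eta_i\frac{y_i}{\|y_i\|}\pm\xi_ie_i,\qquad \xi_i>0.$$
This proves part 1 and shows that $\|y_t\|\ge B_t-aS_t$. It remains to prove part 2, which implies part 3.

If $a=\sigma_0/(630\sqrt T)$, use $s\Gamma_i\ge\sigma_0/2$. Cauchy–Schwarz gives $S_t\le2\sqrt TB_t/\sigma_0$, which suffices. From now on, assume $a=1/(630\Lambda n)$.

For $i<t$, the definition of the level and the bound $\Gamma_i\ge b$ imply
$$\frac{a_k}4\le\Gamma_i\le\frac{a_k}2\quad\text{if }\ell_i=k\le K,\qquad\qquad\Gamma_i>\frac{a_K}2\quad\text{if }\ell_i=K+1.\tag{5}$$
Call step $i<t$ a *top* step if $\ell_i=K+1$. Call any other step *short* if $s|\eta_i|\le4$, and *long* otherwise. A long step $i$ is *closed* if $\ell_j\le\ell_i$ for some $j\in(i,t]$, and *open* otherwise. We bound the sum of $|\eta_i|$ over each class.

**Short steps.** Let $\Phi_i=\ln\min\{\Gamma_i^2,a_K^2\}$. By Lemma 2(3), every step decreases $\Phi$ by at most $-\ln(1-2/s^2)\le3/s^2$. At a short step, $4\Gamma_i^2\le a_K^2$, so
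$$\Phi_{i+1}-\Phi_i\ge\ln\min\Big\{4,1+\frac{s^2\eta_i^2}2\Big\}-\frac3{s^2}\ge\frac{s^2\eta_i^2}{12}-\frac3{s^2}.$$
The last inequality uses concavity in $s^2\eta_i^2\in[0,16]$ and $\ln4>16/12$. Since $\Gamma_1=b$, we have $\Phi_t-\Phi_1\le K\ln4$. Thus
$$\sum_{\text{short}}s^2\eta_i^2\le12(K\ln4+12n)\le294n,$$
and Cauchy–Schwarz gives $S_{\rm short}\le\sqrt{294nT}/s\le35n$.

**Top steps.** By (5) and Cauchy–Schwarz,
$$S_{\rm top}\le\frac{2}{sa_K}\sum_{i<t}\xi_i\le\frac{4\sqrt n}{2^Kb}B_t.$$

**Open steps.** Distinct open steps have distinct levels. Hence
$$S_{\rm open}=\sum_{\text{open}}\frac{\xi_i}{s\Gamma_i}\le\frac{B_t}s\Big(\sum_{k=1}^K\frac{16}{a_k^2}\Big)^{1/2}\le\frac{4B_t}{\sqrt3\,sb}.$$

**Closed steps.** Let $L_k$ be the sum of $|\eta_i|$ over the closed steps of level $k$, and set
$$U_k=S_{\rm short}+S_{\rm top}+\sum_{k<k'\le K}L_{k'}.$$
Consider a closed step $i$ of level $k$, and let $j>i$ be the first index with $\ell_j\le k$. By Lemma 2(2) and (5), $\|x^k_{i+1}\|\ge s|\eta_i|a_k/4$. At time $j$,
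$$\min\{\|x^k_j\|,a_k\}\le\Gamma_j\le a_k/2,$$
so $\|x_j^k\|\le a_k/2$. Lemma 2(1) now gives
$$\sum_{i<i'<j}|\eta_{i'}|\ge\frac{s|\eta_i|}4-\frac12\ge\frac{s|\eta_i|}8.$$

Every step strictly between $i$ and $j$ has level greater than $k$. None of them is open, because $\ell_j\le k$. They are therefore all counted in $U_k$. Moreover, the intervals $(i,j)$ belonging to different closed steps of level $k$ are disjoint. It follows that $L_k\le(8/s)U_k$, that is, $U_{k-1}\le(1+8/s)U_k$. Iterating,
$$S_t=U_0+S_{\rm open}\le\Lambda(S_{\rm short}+S_{\rm top})+S_{\rm open}.$$

**Combining the bounds.** We have $a\Lambda S_{\rm short}\le35/630\le B_t/18$. Since $a\le b$ and $s\ge50$, we also have $aS_{\rm open}\le B_t/18$.

For the top steps, the inequalities $b\ge\max\{a,\sqrt\nu\}$ and $a\le1/n$ give $a\sqrt n/b\le\sqrt A$. In addition, $\Lambda2^{-K}\le0.58^K\le1/(78\sqrt A)$. Therefore $a\Lambda S_{\rm top}\le4B_t/78\le B_t/18$. Adding the three bounds proves part 2. ∎

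## 4 An accelerated stepsize schedule

**Theorem 2.** *Let $\sigma_1\ge1$ and $T\ge\sigma_1^2$. There are nonnegative stepsizes and averaging weights, depending only on $(\beta,D,\sigma_0,\sigma_1,T)$, with the following property. For every convex $\beta$-smooth $f$ with $\|w_1-w^\star\|\le D$ and every unbiased oracle satisfying (3), the weighted average $\hat w$ of the SGD iterates satisfies*
$$\mathbb E f(\hat w)-f^\star=O\Big(\frac{\sigma_1^2\beta D^2}{T}A^{-1/(400\sigma_1)}+\frac{\sigma_0D}{\sqrt T}\Big).$$
*The implied constant is absolute. If $\sigma_0=0$, the stepsizes do not depend on $D$ and one may take $\hat w=w_{T+1}$.*

The high probability version for $\sigma_0=0$ is Theorem 3 in Appendix A.

### 4.1 The schedule

A *block* $\mathsf P$ is a finite sequence of positive stepsizes. Its *length* is their sum, and $|\mathsf P|$ is their number. Juxtaposition denotes concatenation. Set
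$$m=\lceil\log_2(32\sigma_1)\rceil,\qquad k_0=\max\{m,14\},\qquad\alpha=\frac1{320\sigma_1}.$$
We recursively define blocks $\mathsf P_k$ of length $2^{k-14}$ and *tapers* $\mathsf Q_J$ of length $2^{J-2}$.

- $\mathsf P_0$ consists of $\lceil32\sigma_1^2\rceil$ equal steps. For $0<k<k_0$, $\mathsf P_k$ consists of $2^k$ copies of $\mathsf P_0$.
- For $J\ge0$, $\mathsf Q_J$ has $J+1$ segments. Segment $j\le J$ has length $2^{J-j-2}$ and consists of copies of $\mathsf P_{(J-2j)_+}$. The last segment consists of $2^{12}$ copies of $\mathsf P_0$ and has length $\frac14$.
- For $k\ge k_0$, we insert a single step of size $h_k=2^{k-m-14}$ and define
$$\mathsf P_k=\mathsf P_{k-2}\ \mathsf Q_{k-14}\ (h_k)\ \mathsf P_{k-2}\mathsf P_{k-3}\cdots\mathsf P_{k-m}.\tag{6}$$

With $S=2^{k-14}$, the four parts of (6) have lengths $S/4$, $S/4$, $h_k$ and $S/2-h_k$.

### 4.2 Proof of Theorem 2

When a block is run from $x$, let $x'$ be its final iterate and let $V=\sum_t\eta_t^2\|g_t\|^2$. Call a block of length $S$ *admissible* if
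$$\mathbb E\|x'-z\|^2+2S\,\mathbb E[f(x')-f(z)]+\mathbb EV\le\|x-z\|^2\tag{7}$$
for all $x,z$, all convex $1$-smooth $f$ in any dimension, and all unbiased oracles satisfying (3) with $\sigma_0=0$. Here $f$ need not be bounded below. All expectations are finite because gradients grow at most linearly.

By conditioning, (7) also applies when $x$ and $z$ are determined by earlier oracle calls. Taking $z=x$ gives
$$0\le\mathbb EV\le2S\big(f(x)-\mathbb Ef(x')\big).\tag{8}$$
Thus an admissible block does not increase the expected objective. Adding the inequalities (7) then shows that concatenations of admissible blocks are admissible.

We need two lemmas. The first is proved in Appendix C and the second in Section 4.3.

**Lemma 3.** *A block of $N\ge32\sigma_1^2$ equal steps with length $S\le\frac14$ is admissible. In the setting of (7), it also satisfies*
$$\mathbb E\|\nabla f(x')\|^2\le\frac8S\big(f(x)-\mathbb Ef(x')\big).$$

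**Lemma 4.** *For every $k\ge0$, the block $\mathsf P_k$ is admissible and $|\mathsf P_k|+1\le68\sigma_1^2\,2^{(1-\alpha)k}$. Every taper $\mathsf Q_J$ is admissible and, with $S$ denoting its length, satisfies*
$$\mathbb E\|\nabla f(x')\|^2\le\frac{16}S\big(f(x)-\mathbb Ef(x')\big).\tag{9}$$

*Proof of Theorem 2.* We first reduce affine noise to multiplicative noise. Consider $\tilde f(x,\zeta)=f(x)+\sqrt\nu\,\zeta$ with oracle $(g(x),\sqrt\nu)$. This oracle satisfies (3) with additive parameter zero, and the $x$-iterates are unchanged. A block of length $S$ moves $\zeta$ from $0$ to $-S\sqrt\nu$. Applying (7) with comparator $(w^\star,0)$ gives
$$\mathbb E\|x'-w^\star\|^2+2S\,\mathbb E[f(x')-f^\star]\le\|x-w^\star\|^2+S^2\nu.$$

Take an admissible block $\mathsf P$ with $|\mathsf P|\le T$. Run $M=\lfloor T/|\mathsf P|\rfloor\ge T/(2|\mathsf P|)$ copies of it, pad with zero steps, and let $\hat w$ be the average of the $M$ endpoints. Telescoping and convexity yield
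$$\mathbb Ef(\hat w)-f^\star\le\frac1{2MS}+\frac{S\nu}2.\tag{10}$$
If $\nu=0$, the same bound holds for the last iterate, because the whole concatenation is admissible.

If $n<68$, zero stepsizes suffice, since $f(w_1)-f^\star\le\frac12$. Assume $n\ge68$.

If $\nu n>1$, use Lemma 3 with $N=\lceil32\sigma_1^2\rceil$ and $S=1/(4\sqrt{\nu n})$. Then $M=\Omega(n)$, and (10) is $O(\sqrt{\nu/n})=O(\sigma_0/\sqrt T)$.

If $\nu n\le1$, then $A\le n$ and $\nu\le1/(nA)$. Put $X=A^{1/(1+\alpha)}$, and use $\mathsf P_k$ for the largest $k$ with $2^k\le\max\{1,X/68\}$. Then $X/136\le2^k\le X$. By Lemma 4, $|\mathsf P_k|\le T$ and
$$MS=\Omega(n2^{\alpha k})=\Omega(nX^\alpha),\qquad S\nu\le\frac{X}{nA}=\frac1{nX^\alpha}.$$
Since $X^\alpha=A^{1/(320\sigma_1+1)}\ge A^{1/(400\sigma_1)}$, the theorem follows from (10). ∎

### 4.3 Proof of Lemma 4

The next two lemmas, both in the setting of (7), are proved in Appendix C. The first says that the rate of decrease is nearly monotone along a concatenation of short blocks.

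**Lemma 5.** *Consider a concatenation of admissible blocks with total length $R$. Suppose that each block has length at most $\epsilon^2R$, where $\epsilon>0$, and that $R/2$ is a block boundary. Let $F(t)$ be the expected objective at boundary $t$. Then*
$$\frac{F(R/2)-F(R)}{R/2}\le(1+8\epsilon)\,\frac{F(0)-F(R)}R.$$

The second justifies the long step.

**Lemma 6.** *Let $0<h\le S/(32\sigma_1)$. Let $\mathsf B_1,\mathsf B_2,\mathsf B_3$ be admissible blocks of lengths $S/4$, $S/4$ and $S/2-h$. If $\mathsf B_2$ satisfies (9) with its own length, then $\mathsf B_1\mathsf B_2(h)\mathsf B_3$ is admissible.*

*Proof of Lemma 4.* **Tapers.** Suppose that the blocks making up $\mathsf Q_J$ are admissible. Then so is $\mathsf Q_J$. Let $\rho_j$ be the expected decrease of $f$ over the suffix starting at segment $j$, divided by the length of that suffix.

For $j\le J$, this suffix has length $2^{J-j-1}$, and its second half is the next suffix. Its blocks have length at most $2^{(J-2j)_+-14}$. Applying Lemma 5 conditionally on its starting point gives
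$$\rho_{j+1}\le(1+8\epsilon_j)\rho_j,\qquad\epsilon_j^2=2^{-13}\max\{2^{-j},2^{-(J-j)}\}.$$
Summing two geometric series gives $8\sum_j\epsilon_j\le48\cdot2^{-13/2}<\ln2$. Hence $\rho_{J+1}\le2\rho_1$. The last segment consists of equal steps and has length $\frac14$, so Lemma 3 yields
$$\mathbb E\|\nabla f(x')\|^2\le8\rho_{J+1}\le16\rho_1.$$
This is (9).

**Admissibility.** For $k<k_0$, admissibility of $\mathsf P_k$ follows from Lemma 3 and concatenation. For $k\ge k_0$, it follows by induction from the preceding argument and Lemma 6, because $2^{-m}\le1/(32\sigma_1)$.

**Number of steps.** For $k<k_0$, we have $|\mathsf P_k|+1\le34\sigma_1^22^k$ and $\alpha k\le1$, which gives the bound.

For $k\ge k_0$, expand the taper in (6). Then $\mathsf P_k$ consists of one step and at least two blocks $\mathsf P_{k-d_i}$, where $\sum_i2^{-d_i}=1-2^{-m}$. By induction,
$$|\mathsf P_k|+1\le\sum_i\big(|\mathsf P_{k-d_i}|+1\big)\le68\sigma_1^22^{(1-\alpha)k}\sum_i2^{-d_i}2^{\alpha d_i}.$$
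It therefore suffices to show that $\sum_i2^{-d_i}(2^{\alpha d_i}-1)\le2^{-m}$.

Let $J=k-14$. Segment $j\le J$ of the taper occupies a fraction $2^{-j-2}$ of the length of $\mathsf P_k$, and its blocks have $d_i\le14+2j$. The last segment occupies a fraction $\sum_{j>J}2^{-j-2}$, and its blocks have $d_i=14+J$. The sum in question is thus at most
$$\psi(\alpha)=\frac{2^{2\alpha}-1}4+\sum_{i\ge2}\frac{2^{i\alpha}-1}{2^i}+\sum_{j\ge1}\frac{2^{(14+2j)\alpha}-1}{2^{j+2}}.$$
With $\lambda=2^\alpha$, this equals
$$\frac{\lambda^2}4+\frac{\lambda^2}{4-2\lambda}+\frac{\lambda^{16}}{8-4\lambda^2}-1.$$
The function $\psi$ is convex on $[0,0.01]$, with $\psi(0)=0$ and $\psi(0.01)<0.05$. Hence $\psi(\alpha)\le5\alpha=1/(64\sigma_1)\le2^{-m}$. ∎

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
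- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.
- A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.
- L. Bai and B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 2014.
- M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai and R. Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.
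- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- B. Grimmer, K. Shu and A. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
- K. Gupta, J. Siegel and S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. *NeurIPS*, 2024.
- P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
- R. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 2000.
- W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
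- M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. Preprint, 2013.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
- Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.
- *A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization*. arXiv:2612.38556, 2026.

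## A Acceleration with high probability

We amplify the success probability by repeating a trial and comparing gradient norms, as in Ghadimi and Lan (2013). A stepsize rule cannot restart from $w_1$, so we run the trials consecutively and use a safeguard to limit the damage from failed ones.

**Theorem 3.** *In the setting of Theorem 2, let $\sigma_0=0$ and $\delta\in(0,\frac12)$. There is an adaptive rule with nonnegative stepsizes that takes at most $T$ SGD steps and outputs an iterate $\hat w$ such that, with probability at least $1-\delta$,*
$$f(\hat w)-f^\star\le\beta D^2\Big(\frac{\sigma_1^2}T\Big)^{1+1/(400\sigma_1)}\operatorname{poly}\Big(\log\frac T\delta\Big).$$

*Proof.* Set
$$L=\lceil\log_2(2/\delta)\rceil,\quad R=3L+1,\quad j_0=\lceil2\log_2R\rceil,\quad M=\lceil400R^2(2\log_2T+j_0+1)\rceil.$$
Write $\tau_j=2^{j-14}$. For $j<0$, let $\mathsf P_j$ consist of $\lceil32\sigma_1^2\rceil$ equal steps with total length $\tau_j$. These blocks are admissible by Lemma 3. Fix an integer $k$ with $14\le k\le2\log_2T$.

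**The rule.** Run $L$ consecutive trials. A trial has stages $j=-j_0,\dots,k$, where stage $j$ consists of $M$ copies of $\mathsf P_j$, and it ends with $\mathsf Q_{k-14}$. If a step in trial $i$ would leave the ball of radius $3i$ around $w_1$, set that stepsize and the remaining stepsizes of the trial to zero. All iterates then stay within distance $R$ of $w^\star$.

After each trial, use zero steps to estimate the gradient norm. By Chebyshev's inequality, the norm of an average of $\lceil16\sigma_1^2\rceil$ samples lies between $\frac12$ and $\frac32$ times the true norm with probability at least $\frac34$. The median of $O(\log(L/\delta))$ such estimates fails with probability at most $\delta/(2L)$. Output the endpoint with the smallest estimate.

**One trial.** Condition on the start of trial $i$, and consider the trial without the safeguard. By (7), the expected squared distance to $w^\star$ is at most $R^2$ at every block boundary. Hence the expected gap after stage $j$ is at most $R^2/(2M\tau_j)$. The initial gap is at most $R^2/2$.

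Let $V=\sum_t\eta_t^2\|g_t\|^2$, summed over the trial. By (8) and telescoping, stage $j$ contributes to $\mathbb EV$ at most $2\tau_j$ times its initial expected gap. The first stage therefore contributes at most $2^{-14}$. Each later stage, and the taper, contributes at most $2R^2/M$. Together with (9), this gives
$$\mathbb EV\le\frac1{100},\qquad\mathbb E\|\nabla f(x')\|^2\le\frac{32R^2}{M\tau_k^2}\le\frac1{12\tau_k^2},$$
where $x'$ is the endpoint of the trial.

The trial starts within distance $r=3i-2\ge1$ of $w^\star$. The safeguard can act only if this distance would exceed $r+1$. By convexity, the iterates satisfy
$$\|x_t-w^\star\|^2\le r^2+V+Z_t,\qquad Z_t=2\sum_{u<t}\eta_u\langle\nabla f(x_u)-g_u,\,x_u-w^\star\rangle.$$
Let $Z$ be the value of this martingale when the distance first exceeds $r+1$, or at the end of the trial if it never does. Orthogonality of the increments gives $\mathbb EZ^2\le4(r+1)^2\,\mathbb EV$.

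An exit requires $V+Z>2r+1$, and hence $V>1$ or $Z>r+1$. Its probability is therefore at most $5\,\mathbb EV\le\frac1{20}$. By Markov's inequality, the safeguarded trial ends with gradient norm at most $1/\tau_k$ with conditional probability at least $1-\frac1{20}-\frac1{12}>\frac12$.

**Conclusion.** With probability at least $1-\delta$, some trial succeeds and all estimates are accurate. In that case $\|\nabla f(\hat w)\|\le3/\tau_k$, and convexity gives $f(\hat w)-f^\star\le3R/\tau_k$.

By construction, $|\mathsf Q_{k-14}|\le|\mathsf P_k|$. Lemma 4 then bounds the total number of steps by $\Pi\sigma_1^22^{(1-\alpha)k}$, where $\Pi=\operatorname{poly}(\log(T/\delta))\ge1$ does not depend on $k$. If $n<2^{14}\Pi$, outputting $w_1$ proves the theorem. Otherwise, take the largest $k$ with $\Pi2^{(1-\alpha)k}\le n$. Then $14\le k\le2\log_2T$ and $2^{k+1}\ge(n/\Pi)^{1+\alpha}$, which gives the stated bound. ∎

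## B Proofs of Section 3

### B.1 Proof of Lemma 2

Write $x^0=y$, $a_0=a$, $\ell=\ell(w)$ and $\Gamma=\Gamma(w)$. Let $r_k=\|x^k\|$ and $\mu_k=\min\{r_k,a_k\}$, so that $\Gamma^2=\nu+\sum_{k=0}^{K+1}\mu_k^2$. Use tildes for the corresponding quantities at $\tilde w$.

In each component the gradient is radial with norm $\mu_k$, and the noise is orthogonal to $x^k$. Therefore
$$\tilde r_k\ge|r_k-\eta\mu_k|\quad\text{for all }k,\qquad\tilde r_\ell^2=(r_\ell-\eta\mu_\ell)^2+s^2\eta^2\Gamma^2.$$
Parts 1 and 2 follow.

For part 3, if $\tilde r_\ell\ge a_\ell$, then $\Gamma(\tilde w)\ge a_\ell\ge2\Gamma$ and we are done. Otherwise $\tilde\mu_\ell=\tilde r_\ell$. Since $r_k\ge\mu_k$, we have $|r_k-\eta\mu_k|\ge(1-|\eta|)_+\mu_k$. Thus
$$\tilde\mu_k\ge(1-|\eta|)_+\mu_k\quad\text{for all }k,\qquad\tilde\mu_\ell^2\ge(1-|\eta|)_+^2\mu_\ell^2+s^2\eta^2\Gamma^2.$$
Summing the squares and using $2|\eta|\le2/s^2+s^2\eta^2/2$ gives
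$$\frac{\Gamma(\tilde w)^2}{\Gamma^2}\ge1-2|\eta|+s^2\eta^2\ge\Big(1-\frac2{s^2}\Big)\Big(1+\frac{s^2\eta^2}2\Big).\qquad∎$$

## C Proofs of Section 4

In this appendix $\sigma_0=0$, so $\mathbb E\|g(x)\|^2\le2\sigma_1^2\|\nabla f(x)\|^2$. For a fixed stepsize $\eta>0$, unbiasedness and convexity give
$$\mathbb E\|x-\eta g(x)-z\|^2+2\eta\big(f(x)-f(z)\big)\le\|x-z\|^2+\eta^2\,\mathbb E\|g(x)\|^2.\tag{11}$$

### C.1 Proof of Lemma 3

Let $\eta=S/N$, and let $x_0=x,x_1,\dots,x_N$ be the iterates. Put
$$F_i=\mathbb Ef(x_i),\qquad G_i=\big(\mathbb E\|\nabla f(x_i)\|^2\big)^{1/2},\qquad G=\max_{0\le i\le N}G_i.$$
Smoothness, Minkowski's inequality and orthogonality of the noise terms imply
$$|G_i-G_j|\le\big(\mathbb E\|x_i-x_j\|^2\big)^{1/2}\le SG+\eta\sigma_1\sqrt N\,G\le2SG\le G/2.$$
Hence $G_i\ge G/2$ for all $i$. By smoothness again,
$$F_i-F_{i+1}\ge\eta(1-\eta\sigma_1^2)G_i^2\ge\eta G^2/8.$$
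Summing gives $F_0-F_N\ge SG^2/8$, which proves the gradient bound.

Next, $\mathbb EV\le2\sigma_1^2S^2G^2/N\le S^2G^2/16$. Therefore
$$2\eta\sum_{i<N}(F_i-F_N)\ge\frac{\eta^2G^2}4\sum_{i<N}(N-i)\ge\frac{S^2G^2}8\ge2\,\mathbb EV.$$
Summing (11) over the block gives
$$\mathbb E\|x_N-z\|^2+2S\big(F_N-f(z)\big)+2\eta\sum_{i<N}(F_i-F_N)\le\|x-z\|^2+\mathbb EV.$$
The last two displays imply (7). ∎

### C.2 Proof of Lemma 5

Since $F$ is nonincreasing, the claim is immediate for $\epsilon\ge\frac18$. Assume $\epsilon<\frac18$.

Let $u$ solve $\dot u=-\nabla f(u)$ from the same starting point. Put $\phi(t)=f(u(t))$ and $\Delta=\phi(0)-\phi(R)$. Monotonicity of $\nabla f$ implies that the distance between two solutions is nonincreasing. Applying this to time shifts of $u$ shows that $\|\dot u\|$ is nonincreasing. Since $\phi'=-\|\nabla f(u)\|^2$, the function $\phi$ is convex and nonincreasing, and
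$$\|\nabla f(u(R))\|^2\le\Delta/R.\tag{12}$$
Also, integrating $\frac{d}{dt}\|u-z\|^2\le2(f(z)-\phi(t))$ gives, for $t<t'$ and every $z$,
$$\|u(t')-z\|^2\le\|u(t)-z\|^2+2(t'-t)\big(f(z)-\phi(t')\big).\tag{13}$$

**Distance to the flow.** Let $x(t)$ be the SGD iterate at boundary $t$, and let $E(t)=\mathbb E\|x(t)-u(t)\|^2$. For consecutive boundaries $t<t'$, inequality (7) with $z=u(t)$ gives
$$\mathbb E\|x(t')-u(t)\|^2\le E(t)+2(t'-t)\big(\phi(t)-F(t')\big).$$
Apply (13) pathwise with $z=x(t')$, take expectations, and add. The terms $F(t')$ cancel, leaving
$$E(t')\le E(t)+2(t'-t)\big(\phi(t)-\phi(t')\big).$$
Thus $E(t)\le2\epsilon^2R\Delta$ at every boundary.

**Total decrease.** By convexity and (12),
$$F(R)\ge\phi(R)-\|\nabla f(u(R))\|\sqrt{E(R)}\ge\phi(R)-\sqrt2\,\epsilon\Delta.$$
Hence $F(0)-F(R)\le(1+\sqrt2\epsilon)\Delta$.

**Decrease in the first half.** Let $t$ be the last boundary not exceeding $(\frac12-\epsilon)R$. Then $t\ge(\frac12-2\epsilon)R$. Apply (7) to the blocks between $t$ and $R/2$, with $z=u(t)$. Using convexity of $\phi$,
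$$F(R/2)\le\phi(t)+\frac{E(t)}{2\epsilon R}\le\phi(0)-\frac tR\Delta+\epsilon\Delta\le F(0)-\Big(\frac12-3\epsilon\Big)\Delta.$$

Since $(\frac12-4\epsilon)(1+\sqrt2\epsilon)\le\frac12-3\epsilon$, the first half accounts for at least a fraction $\frac12-4\epsilon$ of the total decrease. The second half accounts for at most a fraction $\frac12+4\epsilon$, which is the claim. ∎

### C.3 Proof of Lemma 6

Let $x_i$ be the iterate at the end of $\mathsf B_i$, and let $F_i=\mathbb Ef(x_i)$. Write $S_3=S/2-h\ge S/3$ and $W=h^2\,\mathbb E\|g(x_2)\|^2$. By (9) for $\mathsf B_2$,
$$W\le2\sigma_1^2h^2\cdot\frac{64}S(F_1-F_2)\le\frac S8(F_1-F_2).\tag{14}$$
The block $\mathsf B_3$ starts at $x_2-hg(x_2)$. Applying (7) to it with comparator $x_2$ gives
$$F_3-F_2\le\frac W{2S_3}.\tag{15}$$

Now fix $z$. Add (7) for the three blocks and (11) for the long step. Let $V$ refer to the entire concatenation, so that $\mathbb EV$ includes $W$. We obtain
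$$\mathbb E\|x_3-z\|^2+2S\big(F_3-f(z)\big)+\mathbb EV\le\|x-z\|^2+2W+2(S-S_3)(F_3-F_2)-\frac S2(F_1-F_2).$$
By (15) and $S_3\ge S/3$, we have $2(S-S_3)(F_3-F_2)\le2W$. By (14), $4W\le\frac S2(F_1-F_2)$. The right-hand side is therefore at most $\|x-z\|^2$, which proves (7). ∎
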